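# Complexity of coordinate methods when the distance to the solution is measured in the infinity-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unconstrained minimization of a convex function whose partial gradients have Lipschitz constants $L_1\ge L_2\ge\dots$, when some solution is within distance $D$ of the starting point in every block of variables. A method may compute $k$ partial gradients, but no function values. For blocks of sufficiently large size, we prove that the best expected accuracy of random methods is, up to absolute factors,
$$D^2\Big[\frac1{k^2}\Big(\sum_{i\le k}L_i^{1/3}\Big)^3+\frac1k\Big(\sum_{i>k}L_i^{1/2}\Big)^2\Big].$$
It is attained by an accelerated coordinate scheme in which each block receives momentum only after a delay. For deterministic methods and large blocks, we find the best accuracy up to a factor $k^{o(1)}$. If $L_i=i^{-\beta}$ with $2<\beta<3$, and the number of variables is unrestricted, the exact orders are $k^{1-\beta}$ for random methods and $k^{2-\beta}$ for deterministic ones, even for scalar coordinates.

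**Keywords:** Convex optimization, coordinate descent, lower complexity bounds, infinity-norm, randomization.

## 1 Introduction

**Motivation.** Consider the problem
$$\min_{x\in R^N}f(x),\qquad x=(x^{(1)},\dots,x^{(n)}),\quad x^{(i)}\in R^{n_i},\tag{1.1}$$
where $f$ is convex and differentiable. Let $U_i$ be the embedding of the $i$th block into $R^N$. We assume that the partial gradients $f_i'=U_i^T\nabla f$ satisfy, in the Euclidean norm,
$$\|f_i'(x+U_ih)-f_i'(x)\|\le L_i\|h\|,\qquad L_1\ge\dots\ge L_n>0.\tag{1.2}$$
Put $S_\alpha=\sum_iL_i^\alpha$. Nesterov's Random Coordinate Descent Method (RCDM) [10] draws an index $i$ with probability $p_i$ and replaces $x$ by $x-\frac1{L_i}U_if_i'(x)$. For scalar coordinates and $p_i=L_i^{1/2}/S_{1/2}$, estimate (2.15) of [10] states that
$$Ef(x_k)-f^*\le\frac{2S_{1/2}^2D_\infty^2(x_0)}{k+4}.\tag{1.3}$$
Here $D_\infty(x_0)$ is the largest distance, in the infinity-norm, between a solution and a point of the initial level set. Since $S_{1/2}$ can stay bounded as $n\to\infty$, it was suggested in [10] that (1.3) applies even in infinite dimension.

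However, the dimension is hidden in $D_\infty(x_0)$. We show in Section 2 that (1.3) guarantees no progress for about $4n^2$ iterations, whatever the function. A dimension-independent theory must use the distance to a solution, and then the analogue of (1.3) for RCDM is false. This leaves the following question.

*Suppose we know only that a solution lies in a box of radius $D$ around $x_0$. What accuracy can be reached with $k$ partial gradients?*

Take $x_0=0$. Let $\mathcal F$ be the class of convex functions satisfying (1.2) that have a minimizer $x_*$ with $\max_i\|x_*^{(i)}\|\le D$. A *method* knows $D$ and all $L_i$. It makes at most $k$ adaptive calls to the oracle $(i,x)\mapsto f_i'(x)$ and returns a point. The test points and the output are arbitrary; in particular, they may leave the box. Denote by $e_k^{\rm det}$ the best worst-case residual in function value of deterministic methods on $\mathcal F$. Denote by $e_k^{\rm ran}$ the best worst-case expected residual of random methods.

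Set $L_i=0$ for $i>n$, and define
$$H_k=\sum_{i\le k}L_i^{1/3},\qquad T_k=\sum_{i>k}L_i^{1/2},$$
$$\Phi_k=\frac{H_k^3}{k^2}+\frac{T_k^2}{k},\qquad \Psi_k(\gamma)=\Big(\sum_i\min\{1,i/k\}^{\gamma}L_i^{1/2}\Big)^2.$$
Our answer has two parts, valid for all $n$, all $k\ge1$ and all constants $L_i$.

1. *Random methods.* If all $n_i\ge2^{32}k^5$, then
$$10^{-6}D^2\Phi_k\le e_k^{\rm ran}\le16D^2\Phi_k.\tag{1.4}$$

2. *Deterministic methods.* If all $n_i\ge2k+2$, then for every $\delta>0$
$$\frac{D^2\Psi_k(1)}{32\ln^2(ek)}\le e_k^{\rm det}\le C_\delta k^\delta D^2\Psi_k(1).\tag{1.5}$$

The upper bounds hold for all block sizes, and so do the lower bounds $e_k^{\rm ran}\ge D^2T_k^2/(8k)$ and $e_k^{\rm det}\ge D^2T_k^2/2$. For scalar coordinates, these suffice to characterize all dimension-independent rates $O(k^{-q})$ with $1<q<2$.

Let us compare this with earlier work. The accelerated methods of Allen-Zhu, Qu, Richtárik and Yuan [1], and of Nesterov and Stich [11], give $O(S_{1/3}^3D^2/k^2)$ on $\mathcal F$ when their norm is chosen optimally (see also the recent survey [4]). This bound diverges with $n$ for $L_i=i^{-\beta}$, $\beta\le3$. The closest dimension-independent result known to us is due to Griebel and Oswald [5]. For quadratic problems, they obtain the rate $O(1/k)$ under a box-type condition, by shrinking the iterate towards the origin at every step. Our random method combines this shrinking with the scheme of [1, 11].

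A lower bound for a restricted class of random block methods on strongly convex functions appears in [7]. A gap between the cyclic method and RCDM is proved in [12]. Our lower bounds apply to all methods using the above oracle. They rely on the smoothing and hiding techniques of [2, 6, 13]. Our deterministic method extends the two-block idea of Kovalev, Gasnikov and Malinovsky [8] to any number of levels, using the relative error criterion of Monteiro and Svaiter [9].

**Contents.** Section 2 examines estimate (1.3). Section 3 presents the optimal random method, and Section 4 proves the matching lower bound. Deterministic methods are treated in Section 5. In Section 6 we let the dimension go to infinity.

**Notation.** For $M\succ0$ we write $\|h\|_M=\langle Mh,h\rangle^{1/2}$ and $\|g\|_M^*=\langle g,M^{-1}g\rangle^{1/2}$. For a set $I$ of blocks, put $s(I)=\sum_{i\in I}L_i^{1/2}$. Integration of (1.2) gives
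$$f(x+U_ih)\le f(x)+\langle f_i'(x),h\rangle+\tfrac{L_i}2\|h\|^2.\tag{1.6}$$
We also need the following case of Lemma 2 in [10].

**Lemma 1** *If $h$ vanishes outside the blocks $I$, then*
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12s(I)\sum_{i\in I}L_i^{1/2}\|h^{(i)}\|^2.$$

**Proof:** Write $x+h=\sum_{i\in I}w_i(x+U_ih^{(i)}/w_i)$ with $w_i=L_i^{1/2}/s(I)$. Apply convexity, and then (1.6). □

## 2 Level sets and the simplest method

In this section all $n_i=1$. By (1.6), the point $x_*+U_nh$ belongs to the initial level set when $L_nh^2=2(f(x_0)-f^*)$. Since $S_{1/2}\ge nL_n^{1/2}$, we get
$$\frac{2S_{1/2}^2D_\infty^2(x_0)}{k+4}\ge\frac{4n^2}{k+4}\,(f(x_0)-f^*).$$
Thus, for $k\le4n^2-4$, estimate (1.3) already follows from monotonicity of the method. The next result shows that a better analysis cannot replace $D_\infty(x_0)$ by $D$.

**Theorem 1** *There is a quadratic function $f\in\mathcal F$ on which RCDM, with any probabilities $p_j$, satisfies*
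$$Ef(x_k)-f^*\ge\frac{L_1D^2}{16}\sum_{j=2}^np_j(1-p_j)^{k-1},\qquad k\ge1.\tag{2.1}$$

**Proof:** Take $x_*=(D,0,\dots,0)$, put $z_i=L_i^{1/2}(x^{(i)}-x_*^{(i)})$, and let
$$f(x)=\tfrac14\Big(\sum_iz_i\Big)^2+\tfrac14\sum_iz_i^2.$$
Its coordinate constants are exactly $L_i$, and $f^*=0$. If the first index drawn is $j\ge2$, the method sets $z_j=\frac12L_1^{1/2}D$. Until $j$ is drawn again, we have $f\ge\frac14z_j^2=L_1D^2/16$. □

Here are two examples with $p_j=L_j^{1/2}/S_{1/2}$.

- Let $L_1=1$ and $L_j=(n-1)^{-2}$ for $j\ge2$. Then $S_{1/2}=2$, but the expected residual is at least $D^2/64$ for all $1\le k\le n$.
- Let $L_j=j^{-\beta}$ with $\beta>2$. For $j\ge(2k)^{2/\beta}$ we have $(1-p_j)^{k-1}\ge\frac12$. Summing over these $j$, we see that for large $n$ the expected residual is at least $c_\beta D^2k^{2/\beta-1}$, with $c_\beta>0$.

## 3 Coordinate descent with delayed acceleration

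Both of our methods rest on one inequality. Let $\phi$ be a convex function. A possibly random pair $(x_+,g)$ is called a *step from $y$ in the metric $M$* if
$$E\big[\phi(x_+)+\tfrac12(\|g\|_M^*)^2+\langle g,u-y\rangle\big]\le\phi(u)\quad\text{for all }u.\tag{3.1}$$
Let $A_0=0$, and define $a_{t+1}>0$ by $a_{t+1}^2=A_{t+1}=A_t+a_{t+1}$. Then $A_{t+1}^{1/2}-A_t^{1/2}\ge\frac12$, so that $A_k\ge k^2/4$.

**Lemma 2** *Let $v_t$ be any points determined by the past. Suppose that, conditionally on the past, $(x_{t+1},g_t)$ is a step from*
$$y_t=(A_tx_t+a_{t+1}v_t)/A_{t+1}.$$
*Then for every $x$*
$$A_k\,E[\phi(x_k)-\phi(x)]\le\sum_{t=0}^{k-1}E\big[\langle a_{t+1}g_t,v_t-x\rangle-\tfrac12(\|a_{t+1}g_t\|_M^*)^2\big].\tag{3.2}$$

**Proof:** Add the inequalities (3.1) for $u=x_t$ and $u=x$, with weights $A_t$ and $a_{t+1}$. Use the identities $A_tx_t+a_{t+1}x-A_{t+1}y_t=a_{t+1}(x-v_t)$ and $A_{t+1}=a_{t+1}^2$. Then take expectations and sum over $t$. □

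If $v_{t+1}=v_t-a_{t+1}M^{-1}g_t$, the $t$th bracket in (3.2) equals
$$\tfrac12\|v_t-x\|_M^2-\tfrac12\|v_{t+1}-x\|_M^2.\tag{3.3}$$
With this update and $v_0=x_0$ we obtain the usual *fast scheme*, for which
$$E\phi(x_k)-\phi(x)\le\frac{2}{k^2}\|x_0-x\|_M^2.\tag{3.4}$$

Our method withholds this update from block $i$ during the first $\lfloor1/p_i\rfloor$ iterations.

> **Method DACDM$(p)$**
>
> Choose probabilities $p_i>0$. Set $x_0=v_0=0$. For $t\ge0$ iterate:
>
> 1) Set $y_t=(A_tx_t+a_{t+1}v_t)/A_{t+1}$.
>
> 2) Draw $i$ with probability $p_i$, and compute $d_t=\frac1{L_i}U_if_i'(y_t)$.
>
> 3) Set $x_{t+1}=y_t-d_t$.
>
> 4) If $(t+1)p_i>1$, set $v_{t+1}=v_t-a_{t+1}p_id_t$. Otherwise set $v_{t+1}=v_t$.

**Theorem 2** *For every convex $f$ satisfying (1.2), every $x\in R^N$ and every $k\ge1$,*
$$Ef(x_k)-f(x)\le4\sum_{i=1}^n\frac{L_i\|x^{(i)}\|^2}{\max\{kp_i,\,k^2p_i^2\}}.\tag{3.5}$$
*Consequently, $e_k^{\rm ran}\le16D^2\Phi_k$.*

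**Proof:** Let $M$ multiply block $i$ by $m_i=L_i/p_i^2$. When $i$ is drawn, put $g_t=U_if_i'(y_t)/p_i$. The conditional mean of $g_t$ is $\nabla f(y_t)$, and (1.6) gives
$$f(x_{t+1})+\tfrac12(\|g_t\|_M^*)^2\le f(y_t).$$
By convexity, $(x_{t+1},g_t)$ is a step from $y_t$.

The right-hand side of (3.2) splits into contributions of the blocks. Fix $i$, and put $r_i=\|x^{(i)}\|$.

While $(t+1)p_i\le1$, we have $v_t^{(i)}=0$. The contribution of block $i$ is then zero unless $i$ is drawn. If it is drawn, the contribution is at most
$$\max_h\big[-\langle h,x^{(i)}\rangle-\tfrac1{2m_i}\|h\|^2\big]=\tfrac12m_ir_i^2.$$
Hence these iterations contribute at most $\frac12m_ir_i^2\min\{kp_i,1\}$ in expectation.

Further iterations occur only if $kp_i>1$. For them, $v_{t+1}^{(i)}=v_t^{(i)}-a_{t+1}g_t^{(i)}/m_i$. By (3.3), their contributions telescope to at most $\frac12m_ir_i^2$.

The total for block $i$ is therefore at most $m_ir_i^2\min\{kp_i,1\}$. Dividing by $A_k\ge k^2/4$, we get (3.5).

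Now choose
$$p_i=\frac{L_i^{1/3}}{2H_k}\quad(i\le k),\qquad p_i=\frac{L_i^{1/2}}{2T_k}\quad(i>k),\tag{3.6}$$
doubling these values if $n\le k$. Then
$$\sum_i\frac{L_i}{\max\{kp_i,k^2p_i^2\}}\le\frac{4H_k^3}{k^2}+\frac{2T_k^2}{k}\le4\Phi_k.\tag{3.7}$$
It remains to take $x=x_*$ in (3.5). □

We add two remarks.

- For $p_i=L_i^{1/2}/S_{1/2}$, estimate (3.5) gives $Ef(x_k)-f^*\le4S_{1/2}^2D^2/k$ for all $k$. This is a version of (1.3) with the true distance to the solution.
- The points $x_k$ and $v_k$ have at most $k$ nonzero blocks. Thus, apart from generating the indices, the work does not depend on $n$.

## 4 Lower bounds for random methods

We start with a single block. The following construction is standard (compare [2, 6]). We give the proof because we need a form in which the number of calls is not fixed in advance.

**Lemma 3** *Let $m\ge1$ be an integer, let $d\ge2^{15}m^5$, and let $L,D>0$. There is a random convex function on $R^d$, with $L$-Lipschitz gradient and a minimizer of norm at most $D$, with the following property. For every deterministic method, the probability that it makes fewer than $m$ gradient calls and returns a point with residual below $LD^2/(180m^2)$ is at most $\frac14$.*

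**Proof:** Let $u_1,\dots,u_m$ be a uniformly random orthonormal system. Put $\delta=\frac14m^{-3/2}$ and $\lambda=\delta/10$. For $1\le t\le m$ define
$$G_t(x)=\max\Big\{\max_{s\le t}\,[\langle u_s,x\rangle-s\delta],\ 2\|x\|-3\Big\},$$
$$\phi_t(x)=\min_y\big[G_t(y)+\tfrac1{2\lambda}\|y-x\|^2\big].$$
The function $\phi_t$ is convex, has $\lambda^{-1}$-Lipschitz gradient, and has the same minimizers and minimal value as $G_t$. Since $G_t$ is 2-Lipschitz, $\phi_t\ge G_t-2\lambda$, and $\nabla\phi_t(x)$ is determined by the values of $G_t$ within distance $2\lambda$ of $x$.

Evaluating $G_m$ at $-m^{-1/2}\sum_su_s$, we find $\min\phi_m\le-m^{-1/2}$. In particular, all minimizers of $\phi_m$ have norm at most $\frac32$.

Call a point $x$ *$t$-blind* if either $\|x\|\ge4$, or $|\langle u_s,x\rangle|\le\delta/4$ for all $s\ge t$. For such a point, $G_m=G_t$ on the ball of radius $\delta/4>2\lambda$ around $x$. Indeed, the terms with $s>t$ are dominated there by the norm term in the first case, and by the $t$th term in the second. Hence $\nabla\phi_m(x)=\nabla\phi_t(x)$.

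Consider an auxiliary run in which the $t$th call is answered by $\nabla\phi_t$. Let $x_1,\dots,x_m$ be its first test points. If the method stops earlier, complete this list with copies of its output.

The point $x_t$ depends only on $u_1,\dots,u_{t-1}$. Given these vectors, each $u_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $d-m$. By Chebyshev's inequality, the probability that some $x_t$ is not $t$-blind is at most
$$m^2\cdot\frac{16}{d-m}\cdot\frac{16}{\delta^2}=\frac{2^{12}m^5}{d-m}\le\frac14.$$
Outside this event, the same points are generated by the true run on $\phi_m$, and
$$\phi_m(x_m)-\min\phi_m\ge m^{-1/2}-(m+\tfrac14)\delta-2\lambda\ge\tfrac12m^{-1/2}.$$
The required function is $L\lambda\kappa^2\phi_m(x/\kappa)$ with $\kappa=2D/3$. □

**Theorem 3** *For any block sizes,*
$$e_k^{\rm ran}\ge\frac{D^2T_k^2}{8k}.\tag{4.1}$$
*If $n_i\ge2^{32}k^5$ for all $i\le\min\{k,n\}$, then also*
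$$e_k^{\rm ran}\ge3\cdot10^{-6}\,\frac{D^2H_k^3}{k^2}.\tag{4.2}$$

**Proof:** In each case we construct a random function in $\mathcal F$. By fixing the random seed of the method, it is enough to bound the mean residual of a deterministic method.

For (4.1), split the blocks into $2k$ groups $I_j=\{i:\ i\equiv j\bmod2k\}$, $j=1,\dots,2k$. Then $s(I_1)\ge\dots\ge s(I_{2k})$. The last $k$ groups consist of the indices in $(k,2k]$, $(3k,4k]$, and so on. Since the $L_i$ are nonincreasing,
$$\sum_{j>k}s(I_j)\ge T_k/2.$$
Let $\xi_i$ be the first coordinate of $x^{(i)}$, and let $\sigma_j$ be independent uniform signs. The function
$$f(x)=\tfrac12\sum_{j=1}^{2k}\Big(\sum_{i\in I_j}L_i^{1/2}(\xi_i-\sigma_jD)\Big)^2$$
belongs to $\mathcal F$ and has $f^*=0$. A call to a block from $I_j$ involves no sign other than $\sigma_j$. Thus at least $k$ groups are never called, and their signs remain uniform conditionally on all answers. Each such group contributes at least $\frac12D^2s(I_j)^2$ to the conditional mean residual. Therefore the mean residual is at least
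$$\frac{D^2}2\sum_{j>k}s(I_j)^2\ge\frac{D^2}{2k}\Big(\frac{T_k}2\Big)^2.$$

For (4.2), put
$$\theta=\frac{H_k}{10k},\qquad I=\{i\le k:\ L_i^{1/3}\ge\theta\},\qquad m_i=\lceil L_i^{1/3}/\theta\rceil\le10k.$$
Then $\sum_{i\in I}L_i^{1/3}\ge\frac9{10}H_k$. For $i\in I$ we have
$$L_i/m_i^2\ge\tfrac14\theta^2L_i^{1/3},\qquad L_i/m_i^3\le\theta^3.$$
Let $f(x)=\sum_{i\in I}h_i(x^{(i)})$, where the $h_i$ are independent functions from Lemma 3 with parameters $m_i,L_i,D$.

Denote by $N_i$ the number of calls to block $i$. Once the other components of $f$ are fixed, we have a deterministic method for $h_i$. Hence the residual in block $i$ is at least $L_iD^2/(180m_i^2)$ with probability at least
$$\tfrac34-\mathbf{Prob}(N_i\ge m_i)\ge\tfrac34-EN_i/m_i.$$
Since $\sum_iN_i\le k$, the total mean residual is at least
$$\frac{D^2}{180}\Big[\frac34\sum_{i\in I}\frac{L_i}{m_i^2}-k\theta^3\Big]\ge\frac{D^2\theta^2H_k}{180}\Big[\frac{27}{160}-\frac1{10}\Big].$$
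This gives (4.2). □

Theorems 2 and 3 prove (1.4). They also settle other kinds of prior information on the solution: as in statistical estimation [3], the answer is given by the hardest inscribed box. For $\varrho\in R_+^n$, let $\Phi_k[\varrho]$ be the value of $\Phi_k$ for the numbers $L_i\varrho_i$ arranged in nonincreasing order.

**Corollary 1** *Let $\mathcal R\subset R_+^n$ be convex and compact. In the definition of $\mathcal F$, replace the box condition by the requirement that, for some $\varrho\in\mathcal R$, we have $\|x_*^{(i)}\|^2\le\varrho_i$ for all $i$. If all $n_i\ge2^{32}k^5$, then*
$$10^{-6}\max_{\varrho\in\mathcal R}\Phi_k[\varrho]\le e_k^{\rm ran}\le32\max_{\varrho\in\mathcal R}\Phi_k[\varrho].$$

**Proof:** For fixed $\varrho$, drop the blocks with $\varrho_i=0$ and rescale the others by $\varrho_i^{1/2}$. The lower bound then follows from (1.4).

The function $V(p,\varrho)=\sum_iL_i\varrho_i/(kp_i+k^2p_i^2)$ is convex in $p$ on the open simplex, and linear in $\varrho$. By (3.5) and the minimax theorem,
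$$e_k^{\rm ran}\le8\inf_p\max_\varrho V=8\max_\varrho\inf_pV.$$
Finally, (3.7) gives $\inf_pV(p,\varrho)\le4\Phi_k[\varrho]$. □

This covers all weighted $\ell_q$-balls in the block norms with $2\le q\le\infty$.

## 5 Deterministic methods

### 5.1 A multilevel scheme

We want to call blocks with large constants more often than the others, without randomization. Let $I_0,\dots,I_J$ be disjoint groups of blocks, possibly empty. Let $E_j$ be the space of variables of $I_j$. Define $B_j$ on $E_j$ by
$$\langle B_jh,h\rangle=s(I_j)\sum_{i\in I_j}L_i^{1/2}\|h^{(i)}\|^2.$$
Fix an integer $\rho\ge2$, and put
$$r=\lceil\log_2(4\rho^2)\rceil,\qquad Q=4\rho r+1,\qquad M_j=\operatorname{diag}\{2\rho^{-2(l-j)}B_l\}_{l=j}^J.$$
Thus $M_j=\operatorname{diag}\{2B_j,\rho^{-2}M_{j+1}\}$ for $j<J$.

A *function of level $j$* is a function on $E_j\times\dots\times E_J$ obtained from $f$ as follows. We freeze all other variables, and add a known quadratic function with Hessian $\operatorname{diag}\{c_{jl}B_l\}_{l=j}^J$, where
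$$c_{jl}=2\sum_{q=0}^{j-1}\rho^{-2(l-q)}\le\frac2{\rho^2-1}\le1.$$
By Lemma 1, such a function $\phi$ satisfies
$$\phi(w+h)\le\phi(w)+\langle\nabla\phi(w),h\rangle+\tfrac12\|h\|_{2B_j}^2,\qquad h\in E_j.\tag{5.1}$$

In the following procedure we write $y=(y',y'')$, with $y'\in E_j$. For $j=J$, the second components and Steps 1–3 are absent.

> **Procedure STEP$_j(\phi,y)$**
>
> 1) Put $P=\rho^{-2}M_{j+1}$ and $\psi(z)=\phi(y',z)+\frac12\|z-y''\|_P^2$.
>
> 2) Run the fast scheme of Section 3 on $\psi$, in the metric $M_{j+1}$, with steps supplied by STEP$_{j+1}$. Make $r$ runs of $4\rho$ iterations. Start the first run at $y''$, and each later run at the previous output. Call the result $\tilde z$.
>
> 3) Call STEP$_{j+1}(\psi,\tilde z)$. Let $G$ be the returned gradient and $z$ its test point. Put $g''=G-P(z-y'')$.
>
> 4) At $w=(y',z)$, compute the gradient $g'$ of $\phi$ with respect to $E_j$.
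>
> 5) Return $x_+=(y'-(2B_j)^{-1}g',\,z)$, the gradient $g=(g',g'')$, and its test point $w$.

**Lemma 4** *If $\phi$ is a function of level $j$, then $g=\nabla\phi(w)$, and $(x_+,g)$ is a step from $y$ in the metric $M_j$. One execution of STEP$_0$ makes $\sum_jQ^j|I_j|$ oracle calls.*

**Proof:** We use downward induction in $j$. For $j=J$, the first claim follows from (5.1) and convexity.

Let $j<J$. The function $\psi$ has level $j+1$, so $G=\nabla\psi(z)$ and therefore $g=\nabla\phi(w)$. Moreover, $\psi$ is strongly convex in $\|\cdot\|_P$ with parameter one. Let $\bar z$ be its minimizer, and put $R=\|y''-\bar z\|_P$.

By (3.4), a run of $4\rho$ iterations from $z_0$ gives
$$\tfrac12\|z_{4\rho}-\bar z\|_P^2\le\psi(z_{4\rho})-\psi(\bar z)\le\tfrac18\|z_0-\bar z\|_P^2.$$
Hence $\|\tilde z-\bar z\|_P\le2^{-r}R\le R/(4\rho^2)$.

Apply (3.1) to the call in Step 3, with $u=\bar z$. We get
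$$\frac1{2\rho^2}(\|G\|_P^*)^2\le\langle G,\tilde z-\bar z\rangle,$$
so that $\|G\|_P^*\le R/2$. By strong convexity, $\|z-\bar z\|_P\le\|G\|_P^*\le R/2$. Thus
$$\|g''+P(z-y'')\|_P^*=\|G\|_P^*\le R/2\le\|z-y''\|_P.$$
Squaring this inequality, we obtain
$$\langle g'',z-y''\rangle\le-\tfrac12(\|g''\|_P^*)^2.\tag{5.2}$$
For any $u$, inequality (5.1), convexity and (5.2) now give
$$\begin{aligned}\phi(x_+)+\tfrac12(\|g'\|_{2B_j}^*)^2&\le\phi(w)\le\phi(u)-\langle g,u-y\rangle+\langle g'',z-y''\rangle\\&\le\phi(u)-\langle g,u-y\rangle-\tfrac12(\|g''\|_P^*)^2.\end{aligned}$$
This is (3.1) in the metric $M_j$.

Finally, STEP$_j$ calls STEP$_{j+1}$ exactly $Q$ times, and makes $|I_j|$ oracle calls of its own. □

**Theorem 4** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for any block sizes,*
$$e_k^{\rm det}\le C_\gamma D^2\Psi_k(\gamma).\tag{5.3}$$

**Proof:** Since $Q=O(\rho\ln\rho)$, we can choose $\rho=\rho(\gamma)$ so that $\theta=\rho^{1/\gamma}\ge2Q$. Put $m=k/2$, and split the blocks $i\le m$ into the groups
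$$I_j=\{i\le n:\ m\theta^{-j-1}<i\le m\theta^{-j}\}.$$
Freeze all other blocks at zero, execute STEP$_0(f,0)$, and return $x_+$. If $k=1$, simply return zero. The number of calls is at most $m\sum_j(Q/\theta)^j\le k$.

Let $\hat x$ agree with $x_*$ in the blocks $i\le m$ and vanish elsewhere. By Lemma 1 at the point $x_*$,
$$f(\hat x)-f^*\le\tfrac12D^2\Big(\sum_{i>m}L_i^{1/2}\Big)^2.$$
By (3.1) with $u=\hat x$,
$$f(x_+)-f(\hat x)\le\tfrac12\|\hat x\|_{M_0}^2\le D^2\sum_j\rho^{-2j}s(I_j)^2\le D^2\Big(\sum_j\rho^{-j}s(I_j)\Big)^2.$$
For $i\in I_j$ we have $\rho^{-j}\le\rho\,(i/m)^\gamma$. Adding the two estimates, we obtain (5.3) with $C_\gamma=4\rho^2$. □

### 5.2 Lower bounds

**Theorem 5** *For any block sizes, $e_k^{\rm det}\ge\frac12D^2T_k^2$. If all $n_i\ge2k+2$, then also*
$$e_k^{\rm det}\ge\frac{D^2}{32k^2}\max_{1\le\tau\le k}(\tau T_{\tau-1})^2.\tag{5.4}$$

**Proof:** For the first claim, answer every call by zero. The set $I$ of blocks that are never called has $s(I)\ge T_k$. With $\xi_i$ denoting the first coordinate of $x^{(i)}$, both functions
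$$\tfrac12\Big(\sum_{i\in I}L_i^{1/2}(\xi_i\pm D)\Big)^2$$
belong to $\mathcal F$ and agree with our answers. At the output, one of them is at least $\frac12D^2s(I)^2$.

For (5.4), fix $\tau$ with $T_{\tau-1}>0$. Put
$$m=\lfloor k/\tau\rfloor+1\le2k/\tau,\qquad b=DT_{\tau-1}/\sqrt m.$$
During the run we construct the function
$$f(x)=\tfrac18\sum_{t=1}^m(\ell_{t-1}(x)-\ell_t(x))^2,$$
where
$$\ell_0\equiv b,\qquad \ell_t(x)=\sum_{i\in I_t}L_i^{1/2}\langle u_{t,i},x^{(i)}\rangle.$$

We may assume that the method makes exactly $k$ calls. Regard its output as point number $k+1$, and divide these points into $m$ consecutive rounds of length $\tau$. The last round may be shorter.

We define $\ell_t$ when the last point of round $t$ is presented, before answering. The set $I_t$ consists of all blocks not called earlier in this round. Hence $s(I_t)\ge T_{\tau-1}$. For $i\in I_t$, the unit vector $u_{t,i}$ is chosen orthogonal to the $i$th blocks of all points presented so far, and to all previous vectors $u_{s,i}$. This is possible because $n_i\ge k+1+m$.

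At every point $x$ of round $t$ we have $\ell_s(x)=0$ for $s\ge t$. Hence $\nabla f(x)$ is a combination of $\nabla\ell_1,\dots,\nabla\ell_t$, with coefficients determined by $\ell_0(x),\dots,\ell_{t-1}(x)$. Before the last point of the round, the requested block of $\nabla\ell_t$ is zero by the choice of $I_t$. At the last point, $\ell_t$ is already known. Thus every call can be answered correctly.

Let us check that $f\in\mathcal F$. For $h\in R^{n_i}$, put $\eta_0=0$ and $\eta_t=\ell_t(U_ih)$. The second derivative of $f$ along $U_ih$ is
$$\tfrac14\sum_{t=1}^m(\eta_{t-1}-\eta_t)^2\le\sum_{t=1}^m\eta_t^2\le L_i\|h\|^2.$$
Define $x_*^{(i)}=\sum_{t:\,i\in I_t}b\,u_{t,i}/s(I_t)$. Then $\ell_t(x_*)=b$ for all $t$, so $f(x_*)=0$. Also, $\|x_*^{(i)}\|\le b\sqrt m/T_{\tau-1}=D$.

At the output we have $\ell_m=0$. By the Cauchy–Schwarz inequality, its residual is at least
$$\frac{b^2}{8m}=\frac{D^2T_{\tau-1}^2}{8m^2}\ge\frac{D^2\tau^2T_{\tau-1}^2}{32k^2}.\qquad\square$$

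Note that
$$k\,\Psi_k(1)^{1/2}=\sum_{\tau=1}^kT_{\tau-1}\le\ln(ek)\max_{1\le\tau\le k}\tau T_{\tau-1},\qquad \Psi_k(\gamma)\le k^{2(1-\gamma)}\Psi_k(1).$$
Therefore Theorems 4 and 5 prove (1.5).

For example, let all $L_i=L$, let $k\ge n$, and let all $n_i\ge2k+2$. Taking $\tau=\lceil n/2\rceil$ gives $e_k^{\rm det}\ge n^4LD^2/(512k^2)$, whereas $e_k^{\rm ran}\le16n^3LD^2/k^2$. Thus every deterministic method, whether cyclic or adaptive, loses a factor of order at least $n$.

## 6 Dimension-independent rates

Fix $D>0$, an infinite sequence $L_1\ge L_2\ge\dots>0$, and a sequence of block sizes. Let $\bar e_k^{\rm ran}$ and $\bar e_k^{\rm det}$ be the suprema over $n$ of the errors for the first $n$ blocks. All sums now refer to the infinite sequence. Since our constants do not depend on $n$, the previous bounds pass to these suprema.

**Theorem 6** *Statements 1–3 hold for any block sizes, including $n_i\equiv1$.*

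1. *If $S_{1/2}=\infty$, then $\bar e_k^{\rm ran}=\infty$ for all $k$. Otherwise $\bar e_k^{\rm ran}=o(1/k)$.*
2. *For $1<q<2$, we have $\bar e_k^{\rm ran}=O(k^{-q})$ if and only if $L_i=O(i^{-q-1})$.*
3. *For $0<q<2$, we have $\bar e_k^{\rm det}=O(k^{-q})$ if and only if $L_i=O(i^{-q-2})$.*
4. *The bound $\bar e_k^{\rm ran}=O(k^{-2})$ holds uniformly over all block sizes if and only if $S_{1/3}<\infty$.*

**Proof:** If $S_{1/2}=\infty$, apply (4.1). Otherwise $T_k\to0$. By Hölder's inequality, $H_k\le H_m+k^{1/3}T_m^{2/3}$ for $m\le k$. Hence $\limsup_kH_k^3/k\le T_m^2$ for every $m$, and so $k\Phi_k\to0$.

Necessity in Statements 2 and 3 follows from $T_k\ge kL_{2k}^{1/2}$, together with (4.1) and the first claim of Theorem 5. For sufficiency, let $L_i=O(i^{-\beta})$. If $2<\beta<3$, direct summation gives $\Phi_k=O(k^{1-\beta})$. If $2<\beta<4$, choose $\gamma\in(\beta/2-1,1)$. Then $\Psi_k(\gamma)=O(k^{2-\beta})$.

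Necessity in Statement 4 follows from (4.2). Conversely, if $S_{1/3}<\infty$, then $L_k^{1/3}\le S_{1/3}/k$. Hence $T_k^2\le L_k^{1/3}S_{1/3}^2\le S_{1/3}^3/k$, and $\Phi_k\le2S_{1/3}^3/k^2$. □

The table shows the orders given by Theorems 2–5 for $L_i=i^{-\beta}$, in the worst case over $n$ and the block sizes. Entries marked by an asterisk are exact for scalar coordinates as well.

| | $2<\beta<3$ | $\beta=3$ | $3<\beta<4$ | $\beta\ge4$ |
|---|---|---|---|---|
| Best random method | $k^{1-\beta}$ \* | $k^{-2}\ln^3k$ | $k^{-2}$ | $k^{-2}$ |
| Best deterministic method | $k^{2-\beta}$ \* | $k^{-1}$ \* | $k^{2-\beta}$ \* | $k^{-2+o(1)}$ |

Thus, for $2<\beta<3$, randomization improves the best possible accuracy by a factor of exact order $k$. For comparison, Theorem 1 shows that the worst-case rate of RCDM with the probabilities used in (1.3) is no better than $k^{2/\beta-1}$.

Two questions remain open. We do not know whether the factor $k^{o(1)}$ for deterministic methods is necessary when $\beta>4$. We also do not know the exact orders for scalar coordinates in the unmarked entries. Some restriction on the block sizes in (4.2) and (5.4) is unavoidable, since cutting-plane methods converge linearly when the total dimension is fixed.
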